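# On the achievable degree of stability in strictly negative imaginary state feedback control of identical plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest degree of stability $\epsilon_m$ that static state feedback can give to $m$ uncoupled copies of a SISO plant when the closed loop must be strictly negative imaginary. For a class of plants with one unstable zero, Dannatt and Petersen showed that one copy can be given any degree of stability below the distance $\gamma$ from the imaginary axis to the nearest stable zero. Given any tolerance and any level, we construct a fourth order plant in this class for which $\epsilon_1$ is within that tolerance of $\gamma$, while $\epsilon_2$ exceeds that level. We then determine how $\epsilon_m$ can depend on $m$. If the plant order and the number of unstable zeros are unrestricted, positive numbers $e_1,\dots,e_M$ can be approximated arbitrarily well by $\epsilon_1,\dots,\epsilon_M$ if and only if $e_{a+b}\ge\min(e_a,e_b)$ whenever $a+b\le M$.

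## I. Introduction

Flexible structures with collocated force actuators and position sensors have the negative imaginary (NI) property. A controller that makes the nominal closed loop strictly negative imaginary (SNI) therefore protects against unmodelled modes, subject to a DC gain condition [2], [3]. The SNI state feedback problem asks for such a controller in the form $u=Kx$. Its degree of stability measures how quickly the modelled vibrations decay.

The paper [4] obtained asymptotically stable closed loops by applying a Riccati design to the perturbed matrix $A+\epsilon I$. The paper [5] proved that this perturbation approach gives an SNI closed loop with degree of stability $\epsilon$. Dannatt and Petersen [1] then asked how large $\epsilon$ can be. They considered controllable SISO plants with distinct zeros, of which one is unstable and the rest are stable. If the solvability condition of [5] holds, they showed that every $\epsilon<\gamma$ is achieved, where $-\gamma$ is the largest real part of a stable zero. They also treated minimum phase plants, and proposed an extension to MIMO systems. These results were applied to relative degree two plants in [6]. Conditions for feedback equivalence to an NI system, without a prescribed decay rate, are given in [7].

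In this paper, we optimize over all static state feedback laws for the simplest MIMO extension, namely $m$ uncoupled copies of one SISO plant. Write $\epsilon_m$ for the optimal degree of stability. There are two main results.

The first concerns plants with one unstable zero. For a family of such plants, the value $\gamma$ of [1] is optimal for one copy up to an arbitrarily small error. However, each additional pair of copies allows the closed-loop poles to pass one more pair of stable zeros. Thus the SISO guarantee of [1] is sharp in the worst case, but can be exceeded by an arbitrary factor for two copies of a fourth order plant.

The second result allows any order and any number of unstable zeros. Controlling two groups of copies separately gives $\epsilon_{a+b}\ge\min(\epsilon_a,\epsilon_b)$. Up to an arbitrarily small error, this is the only restriction on any finite number of the $\epsilon_m$. In particular, three copies can be arbitrarily worse than two.

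The proofs use positive real interpolation with a degree constraint, which is studied in [8] for nodes in the right half plane and in [9] for nodes in the left half plane. We also borrow the polynomial parametrization of interpolants in [10] and the view of stabilization as avoidance of values in [11].

## II. Preliminary Definitions

**Definition 2.1.** A real rational proper square matrix $G$ is *SNI* if it has no poles in $\operatorname{Re}s\ge0$ and $j(G(j\omega)-G(j\omega)^*)>0$ for all $\omega>0$.

**Definition 2.2.** A square rational matrix $H$, with complex coefficients allowed, is *positive real* (PR) if it is analytic and satisfies $H+H^*\ge0$ in $\operatorname{Re}s>0$.

For strictly proper $H$, let $R_H=\lim_{s\to\infty}sH(s)$. This matrix is Hermitian if $H$ is PR. The *margin* of a rational matrix is minus the largest real part of its poles. The margin of a realization is defined in the same way from its eigenvalues. The *index* of an observable realization $(\mathcal A,\mathcal B,\mathcal C)$ is the least $o$ such that $\mathcal C,\mathcal{CA},\dots,\mathcal{CA}^{o-1}$ have trivial common kernel.

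We write $\deg H$ for the McMillan degree, including poles at infinity, and use the following standard facts [12]. The degree is invariant under inversion, and $\deg\det H\le\deg H$. If $DH$ is polynomial for a matrix polynomial $D$ of degree $o$ with invertible leading coefficient, then a minimal realization of $H$ has index at most $o$.

**Lemma 2.1.** *If $F$ is PR and $F(x)=fI$ with $x,f>0$, then $\|F(s)\|\le f|s+x|^2/(x\operatorname{Re}s)$ for $\operatorname{Re}s>0$.*

*Proof.* The Schwarz lemma gives $\|(fI-F)(fI+F)^{-1}\|\le\rho=|s-x|/|s+x|$. Hence $\|F\|\le f(1+\rho)/(1-\rho)\le4f/(1-\rho^2)$, which is the stated bound. ∎

**Lemma 2.2.** *Let $F_l=D_l+C_l(sI-A_l)^{-1}B_l$ be uniformly bounded on a disc in $\operatorname{Re}s>0$, where the $A_l$ are Hurwitz and of fixed size. Along a subsequence, some number $N$ of the eigenvalues converge and the others tend to infinity. Also, $F_l$ converges to a rational $H$, locally uniformly away from the limits of the eigenvalues.*

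*If $H$ is strictly proper, then $\deg H\le N$. Moreover, the sum $F_l^0$ of the principal parts of $F_l$ at the $N$ convergent eigenvalues satisfies $sF_l^0\to sH$ uniformly near infinity.*

*Proof.* Take a subsequence along which the eigenvalues $\mu_i$ converge on the Riemann sphere. Then $d_l=\prod_i(s-\mu_i)/(1-\mu_i)$ converges to a nonzero polynomial whose zeros are the finite limits. The polynomials $d_lF_l$ have bounded degree and are bounded on a disc, so a further subsequence converges. If $H$ is strictly proper, Cauchy integrals over a large fixed circle give the convergence of $sF_l^0$ and of the Markov parameters of $F_l^0$. The rank of a Hankel matrix cannot increase in the limit, so $\deg H\le N$. ∎

## III. Strictly Negative Imaginary State Feedback

This section reduces the state feedback problem, for a certain family of plants, to several small interpolation problems that share a fixed supply of poles.

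### A. Problem Formulation

Consider a real plant of order $n$ with scalar $w,u,z$:
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x. \tag{1}$$
As in [1], we make the following assumptions.

**Assumption 1.** $C_1B_2\ne0$.

**Assumption 2.** $C_1B_1>0$.

**Assumption 3.** The pair $(A,B_2)$ is controllable, and $A_q=(I-B_2(C_1B_2)^{-1}C_1)A$ has distinct eigenvalues.

The eigenvalues of $A_q$ are the origin and the invariant zeros from $u$ to $z$, which we call the *zeros* of the plant.

Take $m$ copies of (1), each with its own inputs and output, and apply $u=Kx$ with $K\in\mathbb R^{m\times mn}$. Let $G$ be the resulting $m\times m$ transfer function from $w$ to $z$. The *degree of stability* is the margin of the full closed-loop realization. Let $\epsilon_m$ be its supremum over all stabilizing $K$ for which $G$ is SNI, with $\epsilon_m=0$ if there is no such $K$. Block diagonal gains give
$$\epsilon_{a+b}\ge\min(\epsilon_a,\epsilon_b). \tag{2}$$

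### B. Preliminary Results

We use plants of the form
$$\dot x_i=\lambda_ix_i+z-g_iw\quad(1\le i<n),\qquad \dot z=u+rw. \tag{3}$$
Here $r>0$, the $\lambda_i$ are distinct and nonzero, and the set of pairs $(\lambda_i,g_i)$ is closed under conjugation. Taking real and imaginary parts gives a real plant with zeros $\lambda_i$ that satisfies Assumptions 1–3. Replacing $u$ by $u+\sum_ix_i$ would make it observable without changing $A_q$ or any $\epsilon_m$.

**Lemma 3.1.** *Consider $m$ copies of (3).*

*(i) For any $K$, we have $R_G=rI$, and the transfer function from $w$ to $x_i$ is $(G-g_iI)/(s-\lambda_i)$. Hence $G(\lambda_i)=g_iI$ whenever $\lambda_i$ is not a closed-loop eigenvalue.*

*(ii) Let $G$ have a real realization $(\mathcal A,\mathcal B,\mathcal C)$ of index at most $n$, with no $\lambda_i$ as an eigenvalue. Suppose $R_G=rI$ and $G(\lambda_i)=g_iI$ for all $i$. Then some $K$ gives the closed-loop transfer function $G$, with degree of stability equal to the margin of this realization.*

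*Proof.* Part (i) follows from (3). For (ii), let $A,B_1,B_2,C_1$ refer to the $m$ copies. Define $T$ by
$$x_i=\mathcal C(\mathcal A-\lambda_iI)^{-1}\xi,\qquad z=\mathcal C\xi .$$
Then $T\mathcal B=B_1$, $C_1T=\mathcal C$ and $T\mathcal A=AT+B_2\mathcal{CA}$. The block rows of $T\prod_i(\mathcal A-\lambda_iI)$ are $\mathcal C\psi(\mathcal A)$, where $\psi$ runs through a basis of the polynomials of degree less than $n$. Hence $T$ is injective.

Choose a real $K$ with $KT=\mathcal{CA}$. The range of $T$ is then invariant, and the closed-loop transfer function is $G$. The induced system on the quotient by this range is controllable. Its eigenvalues can therefore be moved arbitrarily far left by adding a gain that vanishes on the range of $T$. ∎

**Definition 3.1.** A *cell* is a nonempty finite set of pairs $(\zeta,h)\in\mathbb C^2$ with distinct *nodes* $\zeta$. An $m\times m$ *solution* of the cell is a strictly proper PR matrix $H$ with $H(\zeta)=hI$ for every pair.

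**Definition 3.2.** A *design* for a cell is an observable realization $(\mathcal A,\mathcal B,\mathcal C)$ of a solution $H$, with $\mathcal A$ Hurwitz and no node as an eigenvalue, such that:

- **(D1)** $H(j\omega)+H(j\omega)^*\ge a(1+\omega^2)^{-1}I$ for some $a>0$ and all real $\omega$;
- **(D2)** $R_H=\mathcal{CB}$ is real and invertible;
- **(D3)** the map from $(\mathcal A,\mathcal B,\mathcal C)$ to the values at the nodes has a surjective derivative.

The design is *flexible* if variations of $\mathcal A$ alone suffice in (D3).

A stable strictly proper matrix satisfying (D1) is automatically PR. Replacing $s$ by $s/L$, with $L>0$, multiplies nodes and margins by $L$ and preserves the other properties.

**Lemma 3.2.** *Let $H=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. Suppose that neither $Hx$ nor $x^TH$ is polynomial for any nonzero polynomial vector $x$ of degree less than $\ell$. Then the map from $\mathcal A$ to the values of $H$ at up to $2\ell-1$ distinct points outside the spectrum has a surjective derivative.*

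*Proof.* Let $U_i=\mathcal C(\zeta_iI-\mathcal A)^{-1}$ and $V_i=(\zeta_iI-\mathcal A)^{-1}\mathcal B$. The variation of $H(\zeta_i)$ is $U_i\,\delta\mathcal A\,V_i$.

The rows of any $\ell$ or fewer of the $U_i$ are jointly independent. Otherwise, clearing denominators gives a nontrivial relation $\sum_{l<\ell}x_l^T\mathcal{CA}^l=0$, which makes $(\sum_lx_ls^l)^TH$ polynomial. The same holds for the columns of the $V_i$.

Fix $i$, and divide the other points into two sets of size at most $\ell-1$. Choose a right inverse $X$ of $U_i$ with $U_{i'}X=0$ on the first set. Choose a left inverse $Y$ of $V_i$ with $YV_{i'}=0$ on the second. Then $\delta\mathcal A=X\Delta Y$ produces the variation $\Delta$ at $\zeta_i$ and zero at the other points. ∎

### C. Negative Imaginary State Feedback

Take cells numbered $1,\dots,q$, with $p$ nodes in total. Given $c>0$ and a large $\Omega$, let $\mathcal P(c,\Omega)$ be the plant (3) with $r=c/\Omega$ and the following pairs $(\lambda,g)$, together with their conjugates:
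$$\Big(\Omega,\frac{c}{2\Omega^2}\Big),\qquad \Big(jk\Omega+\zeta,\frac{h}{jk\Omega}\Big)\quad\text{for }(\zeta,h)\text{ in cell }k. \tag{4}$$
Its order is $n=2p+2$. The subscript $-k$ denotes the conjugate of the object with subscript $k$. Unless stated otherwise, sums over $k$ run over $0<|k|\le q$.

The first theorem counts the poles that any controller must use.

**Theorem 3.3.** *Fix $c$ and $m$, and suppose that $\limsup_{\Omega\to\infty}\epsilon_m>\epsilon>0$ for $\mathcal P(c,\Omega)$. Then there are integers $N_k\ge0$ such that*
$$N_1+\dots+N_q\le(p+\tfrac12)m \tag{5}$$
*and the following hold.*

*(i) If all nodes of cell $k$ lie in $\operatorname{Re}s>-\epsilon$, the cell has an $m\times m$ solution of margin at least $\epsilon$ and degree at most $N_k$.*

*(ii) If cell $k$ contains a pair with $h\ne0$, then $N_k\ge m$.*

*Proof.* Take SNI closed loops with degree of stability at least $\epsilon$ along a sequence $\Omega\to\infty$. The stable proper matrix $F=sG$ satisfies $F+F^*\ge0$ on the imaginary axis, so it is PR. Since $F(\Omega)=cI/(2\Omega)$, Lemma 2.1 gives
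$$\|F(jk\Omega+s)\|\le\frac{c(1+k^2)+o(1)}{2\operatorname{Re}s}$$
on compact subsets of $\operatorname{Re}s>0$.

Apply Lemma 2.2 to $F(jk\Omega+s)$ for each $k$. Let $N_k=N_{-k}$ count the closed-loop eigenvalues that stay within bounded distance of $jk\Omega$. The limit $H_k$ is PR and has margin at least $\epsilon$. It is strictly proper by the bound above, so $\deg H_k\le N_k$.

The functions $jk\Omega\,G(jk\Omega+s)$ have the same limit, so Lemma 3.1(i) proves (i). For (ii), apply Lemma 2.2 to the similarly scaled transfer function from $w$ to the corresponding $x_i$. This shows that $(H_k-hI)/(s-\zeta)$ has degree at most $N_k$. Its first Markov parameter is $-hI$, which has rank $m$.

To prove (5), write $F=rI+\sum_kF_k+F_*$, where $F_k$ collects the principal parts near $jk\Omega$. Then $\deg F_*\le mn-2\sum_{k>0}N_k$. Lemma 2.2 gives $\Omega F_k(0)\to jR_{H_k}/k$. Since $F(0)=0$,
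$$-\Omega F_*(0)\to cI+\sum_k\frac jkR_{H_k}.$$
The sum is skew-Hermitian, so the limit is invertible. Thus the strictly proper matrix $F_*$ has degree at least $m$ for large $\Omega$. Substituting $n=2p+2$ gives (5). ∎

The second theorem assembles designs into a controller.

**Theorem 3.4.** *Suppose that each cell has an $m\times m$ design $(\mathcal A_k,\mathcal B_k,\mathcal C_k)$ of margin at least $\epsilon$ and index $o_k$, and that the first design is flexible. Suppose also that either*

*(a) $o_1+\dots+o_q\le p$; or*

*(b) every $o_k\le2$, and the subspaces $\mathcal V_k=\mathcal C_k\mathcal A_k\ker\mathcal C_k$, $0<|k|\le q$, are linearly independent.*

*Then $\liminf_{\Omega\to\infty}\epsilon_m\ge\epsilon$ for $\mathcal P(c,\Omega)$, for every sufficiently large $c$.*

*Proof.* Put $\tau=1/\Omega$ and $\hat{\mathcal A}_k=jkI+\tau\mathcal A_k$. We seek $G(s)=\tau^2\hat G(\tau s)$, where
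$$\hat G(s)=Q(sI+P)^{-1}-\sum_kk^{-2}\mathcal C_k(sI-\hat{\mathcal A}_k)^{-1}\hat{\mathcal A}_k\mathcal B_k. \tag{6}$$
The unknowns are the real $m\times m$ matrices $P,Q$ and the cell realizations, which may be perturbed.

*Step 1: Interpolation.* We require $jk\tau\hat G(jk+\tau\zeta)=hI$ for each pair in cell $k$, and
$$R_{\hat G}=cI,\qquad \hat G(1)=\tfrac c2I,\qquad \hat G(0)=\hat G(0)^T.$$
These are the interpolation conditions of Lemma 3.1(ii), together with symmetry at zero. They extend smoothly to $\tau=0$. Write $H_k$ for the transfer function of the $k$th realization and $R_k=\mathcal C_k\mathcal B_k$. At $\tau=0$ the conditions become $H_k(\zeta)=hI$ and
$$Q-\sum_k\frac jkR_k=cI, \tag{7}$$
$$Q(I+P)^{-1}+\sum_k\frac{R_k}{k(k+j)}=\frac c2I, \tag{8}$$
$$QP^{-1}+\sum_kk^{-2}R_k\ \text{ is symmetric}. \tag{9}$$
For the given designs, the $R_k$ are real and symmetric. Hence (7)–(9) hold with $Q=cI$ and
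$$(I+P)^{-1}=\frac12I-\frac1c\sum_{k>0}\frac{2R_k}{1+k^2}.$$
In particular, $P$ is symmetric and $P\to I$ as $c\to\infty$.

We claim that the derivative of these equations in the unknowns is surjective for large $c$. By (D3), the values at the nodes can be varied freely. We can then use $Q$ to vary (7) freely, and $P$ to vary (8) freely.

It remains to vary (9) alone. Given a real skew-symmetric $S$, use $\mathcal B_1$ to obtain $\delta R_1=\delta R_{-1}=S$. Use $\mathcal A_1$ to keep the values at the nodes fixed. Equation (7) is unchanged, and (8) is preserved by $\delta P=(I+P)S(I+P)/c$. The matrix in (9) then varies by
$$2S-(I+P^{-1})S(I+P^{-1}).$$
This operator on skew-symmetric matrices tends to $S\mapsto-2S$ as $c\to\infty$, which proves the claim.

Fix a large $c$. By the implicit function theorem, for small $\tau$ the equations have an exact solution within $O(\tau)$ of the one at $\tau=0$.

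*Step 2: The SNI property.* We have $\hat G(s)=\hat G(0)-sJ(s)$, where
$$J(s)=QP^{-1}(sI+P)^{-1}+\sum_k\frac1{k^2\tau}H_k\Big(\frac{s-jk}{\tau}\Big).$$
The matrix $\hat G$ is stable and $\hat G(0)$ is symmetric. It therefore suffices to show that $J+J^*>0$ on the imaginary axis.

By (D1) and the size of the perturbation, there are constants $a,b>0$ such that, for all real $t$,
$$H_k(jt)+H_k(jt)^*\ge\Big(\frac a{1+t^2}-\frac{b\tau}{\sqrt{1+t^2}}\Big)I\ge-\frac{b^2\tau^2}{4a}I.$$
Thus the contribution of each cell to $J+J^*$ is bounded below by $-O(\tau)I$. The contribution of the first term tends to $2c(\omega^2I+P^2)^{-1}$. This proves positivity on any fixed interval $|\omega|\le\omega_0$ for small $\tau$.

Choose $\omega_0$ so that all poles of $J$ lie in $|s|\le\omega_0/2$. On $|s|\ge\omega_0$, write $J=\hat G(0)/s+\tilde J/s^2$. Then $\tilde J$ converges uniformly as $\tau\to0$, and $\hat G(0)/s$ does not contribute to $J+J^*$ on the imaginary axis. The limiting cell terms $R_k/(k^2(s-jk))$ are skew-Hermitian there. Hence $\omega^2(J+J^*)$ converges uniformly on $|\omega|\ge\omega_0$ to $2c\,\omega^2(\omega^2I+P^2)^{-1}$. This limit is uniformly positive definite, so $G$ is SNI for small $\tau$.

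*Step 3: The index.* The realization (6) has state matrix $\mathcal A=\operatorname{diag}(-P,\hat{\mathcal A}_k)$ and output matrix $\mathcal C=[Q,\mathcal C_k]$. Suppose that $\mathcal C,\dots,\mathcal{CA}^{n-1}$ have a common nonzero null vector along a sequence $\tau\to0$. Multiplying it by $\mathcal A^n$ gives $\xi\ne0$ such that
$$y(s)=\mathcal C(sI-\mathcal A)^{-1}\xi=Q(sI+P)^{-1}\xi_0+\sum_k\sum_{i\ge0}\frac{\tau^i\mathcal C_k\mathcal A_k^i\xi_k}{(s-jk)^{i+1}}$$
vanishes to order $n$ at zero.

Scale $\xi$ so that the largest of the numbers $\|\xi_0\|$ and $\tau^i\|\mathcal C_k\mathcal A_k^i\xi_k\|$, $i<o_k$, equals one. Then $\xi_k=O(\tau^{1-o_k})$, so the terms with $i\ge o_k$ sum to $O(\tau)$ near zero. A subsequence of $y$ therefore has a nonzero rational limit $y_\infty$. The vector $\tilde y=(sI+P)y_\infty$ is proper and vanishes to order $2p+2$ at zero. Its only poles are at the points $jk$, with orders at most $o_k$.

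Under (a), every entry of $\tilde y$ has degree at most $2p$, which is a contradiction.

Under (b), every limit of $\tau\xi_k$ lies in $\ker\mathcal C_k$. Hence the coefficient of $(s-jk)^{-2}$ in $\tilde y$ lies in $(jkI+P)\mathcal V_k$. These subspaces are independent for large $c$, because $P\to I$. Some linear functional therefore maps $\tilde y$ to a nonzero scalar function with at most one double pole. Its degree is at most $2q+1\le2p+1$, which is again a contradiction.

Thus the index is at most $n$, and Lemma 3.1(ii) applies. The eigenvalues of the realization of $G$ are those of $-\Omega P$ and of $jk\Omega I+\mathcal A_k$. Its margin is at least $\epsilon-o(1)$. ∎

## IV. The Achievable Degree of Stability

The first subsection constructs four kinds of cell. The second combines them to obtain the main results.

### A. Preliminary Results

For the first cell, passing the margin $\gamma$ costs one extra pole in total, whatever the number of copies.

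**Lemma 4.1.** *Let $\gamma,E>0$ and $m\ge1$. The cell $\{(-\gamma,j)\}$ has the following properties.*

*(i) It has a flexible design of index one and margin $\gamma$.*

*(ii) Every solution with margin greater than $\gamma$ has degree at least $m+1$.*

*(iii) If $v\in\mathbb C^m$ has no zero entry, there is a flexible design of index two and margin at least $E$ with $\mathcal{CA}\ker\mathcal C=\mathbb Cv$.*

*Proof.* For (i), take $H=(s+\gamma-j)^{-1}I$. Here and in (iii), flexibility follows from Lemma 3.2 with $\ell=1$.

For (ii), suppose $\deg H\le m$. Since $H(-\gamma)$ is invertible, a minimal realization has invertible $\mathcal B$ and $\mathcal C$. Hence $H^{-1}=(s+\gamma)R_H^{-1}-jI$. As $R_H$ is Hermitian, all poles of $H$ have real part $-\gamma$.

For (iii), let $D=\operatorname{diag}(1,\dots,m)$ and $b=Dv$. The system
$$D\dot y=jy-b(b^*y-\xi)+w,\qquad \dot\xi=b^*y-\xi,$$
with output $y$, has index two and satisfies $\mathcal{CA}\ker\mathcal C=\mathbb Cv$. Its transfer function is
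$$U(s)=\Big(sD-jI+\frac s{s+1}bb^*\Big)^{-1}. \tag{10}$$
An eigenvalue $s$ with $\operatorname{Re}s\ge0$ would give a null vector $y\ne0$ of the matrix in parentheses. Clearly $s\ne0$, so $\operatorname{Re}(s/(s+1))>0$. The real part of the quadratic form then gives $b^*y=0$, and so $sDy=jy$. This makes $y$ a multiple of a coordinate vector, which contradicts $b^*y=0$. Thus the system is stable.

Take $H(s)=U((s+\gamma)/L)$ with $L$ large. Then $H(-\gamma)=jI$, $R_H=LD^{-1}$, and the margin exceeds $E$. The Hermitian part of $H(j\omega)^{-1}$ is at least $\gamma D/L$, and $\|H(j\omega)^{-1}\|=O(1+|\omega|)$. This gives (D1). ∎

For the second cell, passing $\gamma$ costs one extra pole per copy.

**Lemma 4.2.** *Let $E>2\gamma>0$. There is a cell with two positive nodes that has, for every $m$, a design of index one and margin $\gamma$ and a design of index two and margin $E$. Every solution with margin greater than $\gamma$ has degree at least $2m$.*

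*Proof.* Put $x=1/(s+E)$, $\beta=E-\gamma/2$ and $h(s)=\alpha x(1+\beta x)$. The equation $h(s)=1/(s+\gamma)$ is equivalent to
$$(1+\beta x)(1-(E-\gamma)x)=1/\alpha .$$
The left side equals one at $x=0$ and at $x=\gamma/(2\beta(E-\gamma))<1/E$, and exceeds one between these points. For $\alpha$ slightly below one, there are therefore two positive solutions $s$. Take these as nodes, with the values of $1/(s+\gamma)$.

The matrix $(s+\gamma)^{-1}I$ gives the first design. Its variations include $\delta\mathcal B/(s+\gamma)+\delta\mathcal A/(s+\gamma)^2$, so (D3) holds. The matrix $hI$ gives the second design, by Lemma 3.2 and the bound $\operatorname{Re}h(j\omega)\ge\alpha(E-\beta)/(E^2+\omega^2)$.

If a solution $H$ is analytic at $-\gamma$, then $\det(H-(s+\gamma)^{-1}I)$ has a pole there and is not identically zero. It vanishes to order at least $m$ at both nodes and at infinity. Hence $\deg H+m\ge3m$. ∎

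The third cell uses more poles per copy than it has nodes. It will absorb any surplus in (5).

**Lemma 4.3.** *Given $\eta,E>0$ and $M$, there is a cell with three positive nodes with the following properties for all $m\le M$. It has a design of index four and margin at least $E$, and every solution with margin at least $\eta$ has degree at least $4m$.*

*Proof.* By scaling, we may take $E=1/3$ with $\eta$ arbitrary. For large $L$, define
$$Z(s)=\frac{5s}{s^2+4},\qquad \phi(s)=\frac1{L^2}\sum_\pm\frac1{s\pm2j+1/L},\qquad Lh(Ls)=\frac{Z(s)+\phi(s)}{1+Z(s)\phi(s)}.$$
The cell consists of the nodes $L,2L,4L$ with the values of $h$. The function $h$ is real and has degree at most four. As $L\to\infty$,
$$h(\pm2jL+s)\to\Big(\frac{2s}5+\frac1{s+1}\Big)^{-1}.$$
The limit has two poles with real part $-1/2$. Thus $h$ has degree four and margin greater than $1/3$ for large $L$. On the imaginary axis,
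$$\operatorname{Re}\frac{Z+\phi}{1+Z\phi}=\frac{(1+|Z|^2)\operatorname{Re}\phi}{|1+Z\phi|^2}\ge\frac{\operatorname{Re}\phi}{1+|\phi|^2},$$
which gives (D1). By Lemma 3.2, $hI$ gives the required design.

Now suppose that, for some $m$ and a sequence $L\to\infty$, there are solutions $H$ of margin at least $\eta$ and degree less than $4m$. Write $\mathcal K(X)=(I-X)(I+X)^{-1}$. Then $\mathcal K(Z)$ is the Blaschke product with zeros $1$ and $4$, and $\mathcal K(Lh(Ls))=\mathcal K(Z)\mathcal K(\phi)$.

As in the Schur algorithm, $\mathcal K(LH(Ls))/\mathcal K(Z)$ is an analytic contraction in $\operatorname{Re}s>0$. It is a strict contraction at $s=2$, and hence everywhere. It therefore equals $\mathcal K(\Phi)$ for a PR matrix $\Phi$ with $\Phi(2)=\phi(2)I$. Equivalently,
$$H(Ls)=(I+\Phi/Z)\big((L/Z)I+L\Phi\big)^{-1}.$$
Since $0<\phi(2)\le L^{-2}$, Lemma 2.1 shows that a subsequence of $L\Phi(\pm2j+s/L)$ converges to some $\Psi_\pm$ with $\|\Psi_\pm(s)\|\le4/\operatorname{Re}s$. Consequently,
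$$H(\pm2jL+s)\to H_\pm(s)=\big(\tfrac25sI+\Psi_\pm(s)\big)^{-1}.$$
By Lemma 2.2, $H_\pm$ is rational and analytic at zero. Hence $\Psi_\pm$ is rational and strictly proper.

If $\det\Psi_\pm\equiv0$, then $5/(2s)$ is an eigenvalue of $H_\pm(s)$, which is impossible near zero. Thus $\deg\Psi_\pm\ge m$, and $\deg H_\pm=m+\deg\Psi_\pm\ge2m$. By Lemma 2.2, $H$ has at least $2m$ poles near each of $\pm2jL$. This is a contradiction. ∎

The fourth cell distinguishes between numbers of copies. In the next two lemmas, $\Sigma\subset\{2,\dots,M\}$ is a set, possibly empty, such that
$$a,b\in\Sigma\ \text{ and }\ a+b\le M\quad\Longrightarrow\quad a+b\in\Sigma. \tag{11}$$
Also, $\rho$ is a positive integer and $f(s)=(s+2)/(s+1)$.

**Lemma 4.4.** *There are coprime polynomials $\nu,d$, with $d$ monic and $\deg\nu<\deg d$, with the following properties.*

*(i) For $m\in\Sigma$, the function $\nu^m-fd^m$ has no zero in $\operatorname{Re}s\ge0$.*

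*(ii) For $m\notin\Sigma$, $1\le m\le M$, and any polynomials $\psi_0,\dots,\psi_m$ of degree at most $\rho$, the polynomial $\sum_i\psi_i\nu^id^{m-i}$ vanishes somewhere in $\operatorname{Re}s>0$.*

*Proof.* Let $\Sigma'=\Sigma\cup\{M+2\}$ and
$$\Lambda(s)=\{y:y^\mu=f(s)\text{ for some }\mu\in\Sigma'\}.$$
For $\operatorname{Re}s\ge0$, this set has at least three points and lies in $1\le|y|\le2$.

Consider $\psi(s,y)=\sum_i\psi_i(s)y^i$ as in (ii), with its coefficient vector normalized to unit length. We count $y=\infty$ as a root when $\psi_m(s)=0$. We claim that, for all but finitely many $s$, the polynomial $\psi(s,\cdot)$ is nonzero and has a root outside $\Lambda(s)$.

This is clear if $\psi_m\equiv0$. Otherwise, note that each $y^\mu-f$ is irreducible over $\mathbb C(s)$ by Eisenstein's criterion. By (11), $m$ is not a sum of elements of $\Sigma'$. Hence $\psi$ has an irreducible factor coprime to every $y^\mu-f$ with $\mu\in\Sigma'$. Taking resultants proves the claim.

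The normalized $\psi$ form a compact set, and roots vary continuously on the sphere $\hat{\mathbb C}$. We can therefore choose finitely many distinct points $s_l\in j\mathbb R$ and compact sets $Y_l\subset\hat{\mathbb C}\setminus\Lambda(s_l)$ such that, for every $\psi$, some $\psi(s_l,\cdot)$ is nonzero and has a root in $Y_l$.

For each $l$, let $\pi$ be a universal covering of $\hat{\mathbb C}\setminus\Lambda(s_l)$ by the unit disc. It has infinitely many zeros, so we can choose a zero $z_0$ for which $\pi(\{|z|<|z_0|\})$ contains $Y_l$. Near the closure of this smaller disc, write $\pi=(z-z_0)\pi_1/\pi_2$, where $\pi_1$ is holomorphic and the polynomial $\pi_2$ carries exactly the poles. Replace $\pi_1$ by a Taylor polynomial of high degree. The resulting rational function still omits $\Lambda(s_l)$ on the closed disc. By Hurwitz's theorem and compactness, its image of the open disc still contains $Y_l$.

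A Möbius change of variable sending $\infty$ to $z_0$ now gives a strictly proper rational function $\chi_l$. It omits $\Lambda(s_l)$ on $\operatorname{Re}s\ge0$ and takes every value in $Y_l$ on $\operatorname{Re}s>0$. For small $\delta>0$, define
$$\frac\nu d=\chi(s)=\sum_l\chi_l\Big(\frac{s-s_l}\delta\Big).$$

Suppose (i) fails along a sequence $\delta\to0$. Then $\chi(s_\delta)\in\Lambda(s_\delta)$ for some $s_\delta$ in the closed right half plane. If some $(s_\delta-s_l)/\delta$ has a finite limit point, then $\chi_l$ takes a value in $\Lambda(s_l)$ there. If none does, then $\chi(s_\delta)\to0$. Both are impossible.

Suppose (ii) fails along a sequence $\delta\to0$, with normalized polynomials $\psi^\delta\to\psi$. Choose $l$ and $\zeta_0$, with $\operatorname{Re}\zeta_0>0$, such that $\chi_l(\zeta_0)$ is a root of the nonzero polynomial $\psi(s_l,\cdot)$. Uniformly for $\zeta$ near $\zeta_0$,
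$$\psi^\delta\big(s_l+\delta\zeta,\chi(s_l+\delta\zeta)\big)\to\psi\big(s_l,\chi_l(\zeta)\big).$$
If the root is infinite, use $y^{-m}\psi^\delta$ and $y^{-m}\psi$ here. The limit has an isolated zero at $\zeta_0$. Hurwitz's theorem then gives the zero required in (ii), a contradiction. ∎

**Lemma 4.5.** *Given $M,\Sigma,\rho$ and $E>0$, there are an integer $\ell\ge3$ and a cell with $2\ell-1$ positive nodes with the following properties for all $m\le M$.*

*(i) There is a flexible design of margin at least $E$. Its index is at most $\ell+2$ if $m\in\Sigma$, and at most $2\ell$ otherwise.*

*(ii) Every solution has degree at least $(\ell-1)m$. If $m\notin\Sigma$, its degree exceeds $(\ell-1)m+\rho$.*

*Proof.* Take $\nu,d$ from Lemma 4.4 and let $\ell=\deg d$. The equation $\psi_0d+\psi_1\nu=1$ has a solution of degree less than $\ell$. Since $1\notin\Sigma$, it follows that $\ell\ge\rho+2\ge3$.

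Choose $2\ell-1$ positive nodes at which $d\ne0$, and let $\Pi$ be the monic polynomial with these zeros. Write
$$a\nu+bd=\Pi,\qquad \deg a,\deg b<\ell .$$
We first construct stable strictly proper matrices $W$ that equal $(a/d)I$ at the nodes.

For $m\notin\Sigma$, take a scalar interpolant with denominator $(s+1)^{2\ell-1}$, multiplied by $I$. For $m\in\Sigma$, let $\Gamma(s)$ be the companion matrix of $y^m-f(s)$, and put
$$W=(a\Gamma+bI)(d\Gamma-\nu I)^{-1}=\frac adI+\frac\Pi d(d\Gamma-\nu I)^{-1}.$$
This is stable by Lemma 4.4(i), and strictly proper because $\Gamma(\infty)$ is invertible.

Set $H=(I+\kappa W)/(s+1)$, with $\kappa>0$ so small that (D1) holds for every $m\le M$. Then $R_H=I$. The cell is defined by the values of $(1+\kappa a/d)/(s+1)$ at the nodes. Multiplying $H$ on the left by $(s+1)^{2\ell}I$ or by $(s+1)^2(d\Gamma-\nu I)$, respectively, gives a polynomial. This proves the index bounds for minimal realizations.

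To prove flexibility, note that $d$ has a zero in $\operatorname{Re}s>0$ by Lemma 4.4(ii). There $a\ne0$ and $W$ is analytic, so $\det(dW-aI)\not\equiv0$. Suppose $Hx$ is polynomial for a polynomial vector $x\ne0$. Then $Wx$ is a polynomial of degree less than $\deg x$. Hence $(dW-aI)x$ is a nonzero polynomial of degree at most $\ell-1+\deg x$ that vanishes at $2\ell-1$ points. This gives $\deg x\ge\ell$. The same argument applies to rows, so Lemma 3.2 applies.

For (ii), let $H$ be any solution and put $W=((s+1)H-I)/\kappa$. Then $W$ is proper, analytic in $\operatorname{Re}s>0$, and equal to $(a/d)I$ at the nodes. Also, $\deg W\le\deg H$. Take a right coprime fraction $W=ND^{-1}$ with $D$ column reduced [12]. Its column degrees $\delta_i$ sum to $\deg W$ and bound those of $N$. The interpolation conditions show that
$$X=(\nu N+bD)/\Pi,\qquad Y=(dN-aD)/\Pi$$
are polynomial. Their column degrees are at most $\delta_i-\ell+1$, and $D=dX-\nu Y$. Expanding the determinant by columns gives
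$$\det D=\sum_i\psi_i\nu^id^{m-i},\qquad \deg\psi_i\le\deg H-(\ell-1)m.$$
The polynomial $\det D$ has no zero in $\operatorname{Re}s>0$. In particular it is nonzero, which gives the first bound. Lemma 4.4(ii) gives the second.

Finally, scale $s$ so that all $M$ designs have margin at least $E$. ∎

### B. Main Results

*Case 1:* We first consider plants with a single unstable zero, as in [1].

**Theorem 4.6.** *Let $0<\gamma_1\le\dots\le\gamma_q$ and $\eta,E>0$. There is a SISO plant of order $2q+2$ that satisfies Assumptions 1–3, has zeros $\Omega$ and $-\gamma_k\pm jk\Omega$ $(1\le k\le q)$ for some $\Omega>0$, and satisfies*
$$|\epsilon_m-\gamma_{\lfloor m/2\rfloor+1}|<\eta\quad\text{for }1\le m<2q,\qquad \epsilon_m>E\quad\text{for all }m\ge2q.$$

*Case 2:* We now allow any plant order and any number of unstable zeros.

**Theorem 4.7.** *Let $e_1,\dots,e_M$ be positive real numbers. The following statements are equivalent.*

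*(i) For every $\eta>0$, there is a SISO plant satisfying Assumptions 1–3 such that $|\epsilon_m-e_m|<\eta$ for all $m\le M$.*

*(ii) $e_{a+b}\ge\min(e_a,e_b)$ whenever $a+b\le M$.*

*Proof of Theorem 4.6:* We may assume $E>\gamma_q$. Form $\mathcal P(c,\Omega)$ from the cells $\{(-\gamma_k,j)\}$, so that $p=q$. Every $m\ge2q$ is a sum of integers in $[2q,4q)$. By (2), it suffices to treat $m<4q$.

For $k\le\min(q,\lfloor m/2\rfloor)$, use Lemma 4.1(iii) with margin at least $2E$ and
$$v_k=(e^{j\theta_k},e^{2j\theta_k},\dots,e^{mj\theta_k})^T,$$
where the $\theta_k\in(0,\pi)$ are distinct. These vectors and their conjugates are at most $m$ columns of a Vandermonde matrix, so they are independent. For the other cells, use Lemma 4.1(i), which gives $\mathcal V_k=0$.

Choose one $c$ large enough for all $m<4q$. Theorem 3.4(b) gives $\liminf\epsilon_m\ge\gamma_{\lfloor m/2\rfloor+1}$ for $m<2q$, and $\liminf\epsilon_m\ge2E$ for $2q\le m<4q$.

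Now let $m<2q$ and $l=\lfloor m/2\rfloor+1$, and suppose that $\limsup\epsilon_m>\gamma_l$. Theorem 3.3 and Lemma 4.1(ii) give $N_k\ge m+1$ for $k\le l$, and $N_k\ge m$ for the other cells. Then (5) gives $qm+l\le(q+\frac12)m$, which is false. Thus $\epsilon_m\to\gamma_l$, and any sufficiently large $\Omega$ gives the required plant. ∎

*Proof of Theorem 4.7:* Statement (i) implies (ii) by (2).

Assume (ii). Let $\alpha_1<\dots<\alpha_t$ be the distinct values of the $e_m$, and fix $E>2\alpha_t$. Induction on $m$ shows that $e_1=\alpha_1$. Hence each set
$$\Sigma_l=\{m\le M:e_m>\alpha_l\}$$
excludes $1$ and satisfies (11).

We construct groups of cells in the order $l=t,t-1,\dots,1$, writing $p_l$ for the number of nodes in group $l$. Put
$$\rho_l=M\Big(3t+1+\sum_{i>l}p_i\Big).$$
Group $l$ consists of:

- one cell from Lemma 4.5 for $\Sigma_l$ and $\rho_l$, which determines an integer $\ell_l\ge3$;
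- $\ell_l$ cells from Lemma 4.2 with $\gamma=\alpha_l$;
- $\ell_l-3$ cells from Lemma 4.3 with $\eta=\alpha_1$.

Thus $p_l=(2\ell_l-1)+2\ell_l+3(\ell_l-3)=7\ell_l-10$. Form $\mathcal P(c,\Omega)$ from all these cells, listing a cell from Lemma 4.5 first. Fix $m\le M$, and let $e_m=\alpha_i$.

For $l<i$, we have $m\in\Sigma_l$. Use designs of margin at least $E$ throughout group $l$. Their indices sum to at most
$$(\ell_l+2)+2\ell_l+4(\ell_l-3)=p_l.$$
For $l\ge i$, use the designs of index one in Lemma 4.2, which have margin $\alpha_l\ge e_m$. The indices in group $l$ then sum to at most
$$2\ell_l+\ell_l+4(\ell_l-3)=p_l-2.$$
Theorem 3.4(a) gives $\liminf\epsilon_m\ge e_m$, with one $c$ for all $m\le M$.

Suppose that $\limsup\epsilon_m>e_m$. All nodes are positive, so Theorem 3.3 gives a solution of every cell with margin greater than $\alpha_i$. For each $l\le i$, Lemmas 4.2, 4.3 and 4.5 show that the degrees in group $l$ sum to at least
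$$\big((\ell_l-1)+2\ell_l+4(\ell_l-3)\big)m=(p_l-3)m.$$
Since $m\notin\Sigma_i$, group $i$ exceeds this bound by more than $\rho_i$. Therefore
$$\sum_{k>0}N_k>m\sum_{l\le i}p_l-3tm+\rho_i\ge(p+1)m,$$
which contradicts (5). Thus $\epsilon_m\to e_m$ as $\Omega\to\infty$ for every $m\le M$. ∎

**Remark 1.** The plants of Theorem 4.6 satisfy the solvability condition used in [1]. For $0\le\epsilon<\gamma_1$, that paper reduces the condition to
$$y^T(B_1B_2^T+B_2B_1^T-2rB_2B_2^T)y<0,$$
where $y$ is the unstable left eigenvector of $(I-B_2C_1)(A+\epsilon I)$. Taking $\lambda_1=\Omega$ in (3), we have $y=(1,0,\dots,0,(\Omega+\epsilon)^{-1})^T$. The left side equals $-2g_1/(\Omega+\epsilon)$, which is negative.

**Remark 2.** For these plants, the perturbation approach cannot pass $\gamma_1$ with any number of copies. That approach makes $G(s-\epsilon)$ NI, so its diagonal entries have nonpositive imaginary part in the open first quadrant [13]. If $\epsilon>\gamma_1$, these entries take the real value $1/\Omega$ at the interior point $\epsilon-\gamma_1+j\Omega$. They are then constant by the open mapping theorem, which contradicts $R_G=rI$.

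## V. Illustrative Example

Take $q=1$ and $\gamma_1=1$ in Theorem 4.6. In real coordinates, the plant is
$$A=\begin{bmatrix}\Omega&0&0&1\\0&-1&-\Omega&1\\0&\Omega&-1&0\\0&0&0&0\end{bmatrix},\quad B_1=\begin{bmatrix}-c/(2\Omega^2)\\-1/\Omega\\0\\c/\Omega\end{bmatrix},\quad B_2=C_1^T=\begin{bmatrix}0\\0\\0\\1\end{bmatrix}.$$
Its zeros are $\Omega$ and $-1\pm j\Omega$, and the method of [1] achieves every $\epsilon<1$.

One copy has four closed-loop poles. As $\Omega\to\infty$, a fixed degree of stability above one would need two poles near each of $\pm j\Omega$ and one more elsewhere. Hence $\epsilon_1\to1$.

Two copies have eight poles. They need only three near each of $\pm j\Omega$ and two elsewhere. In (10), take $D=\operatorname{diag}(1,2)$ and $b=(1,j)^T$. With $s=\xi+j/2$, the poles of $U$ are given by
$$2\xi^3+5\xi^2+\tfrac12\xi+\tfrac14=0.$$
The Routh test, applied after a shift by $1/25$, shows that all three roots have real part less than $-1/25$. The vector $v=D^{-1}b$ and its conjugate are independent. For any $L>0$, Theorem 3.4 therefore gives
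$$\epsilon_2>1+L/25$$
when first $c$ and then $\Omega$ are sufficiently large. A controller attaining this must couple the two copies, since block diagonal gains cannot exceed $\epsilon_1$.

## VI. Conclusions

For SISO plants with one unstable zero, the degree of stability guaranteed in [1] is sharp in the worst case over all static state feedback laws. It can nevertheless be exceeded by an arbitrary factor when two copies of a fourth order plant are controlled together. Over plants of unrestricted order, inequality (2) describes all positive finite sequences $\epsilon_1,\dots,\epsilon_M$ up to approximation. An exact MIMO theory must therefore use more than the optimal values of the individual channels, even when they are identical and uncoupled.

The constructions are asymptotic and use widely separated frequency scales. They give no bounds on the controller gains, and no explicit bound on the plant order in Theorem 4.7. The effect of a prescribed DC gain constraint has not been considered.

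## References

[1] J. Dannatt and I. Petersen, "On the achievable degree of stability in strictly negative imaginary state feedback control," arXiv preprint, March 2023.

[2] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Automatic Control*, vol. 53, pp. 1042–1046, 2008.

[3] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Systems Magazine*, vol. 30, no. 5, 2010.

[4] M. Mabrok, A. G. Kallapur, I. R. Petersen and A. Lanzon, "A generalized negative imaginary lemma and Riccati-based static state-feedback negative imaginary synthesis," *Systems & Control Letters*, vol. 77, pp. 63–68, 2015.

[5] J. Dannatt, I. R. Petersen and A. Lanzon, "Strictly negative imaginary state feedback control with a prescribed degree of stability," *Automatica*, vol. 119, 109079, 2020.

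[6] J. Dannatt and I. R. Petersen, "Strictly negative imaginary state feedback control for relative degree two systems," arXiv:2304.01687.

[7] K. Shi, I. R. Petersen and I. G. Vladimirov, "Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems," arXiv:2109.11273.

[8] C. I. Byrnes, T. T. Georgiou and A. Lindquist, "A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[9] D. Alpay and I. Lewkowicz, "'Wrong' side interpolation by low degree positive real rational functions," arXiv:1704.06239.

[10] A. C. Antoulas, J. A. Ball, J. Kang and J. C. Willems, "On the solution of the minimal rational interpolation problem," *Linear Algebra and its Applications*, vol. 137/138, 1990.

[11] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[12] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

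[13] A. Ferrante and L. Ntogramatzidis, "Some new results in the theory of negative imaginary systems with symmetric transfer matrix function," *Automatica*, vol. 49, 2013.
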